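# Restoring Condorcet's Jury Theorem under Abstention: With Low-Cost Voters, Two Rounds Suffice and One Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

When voting is costly and costs are correlated with preferences, majority rule can elect the less popular of two candidates with probability tending to one. We ask whether another procedure can restore Condorcet's Jury Theorem without payments, compulsion, or knowledge of the cost distribution. Voters are fully rational, their types are drawn independently from a distribution that they know, and voting costs less than winning is worth.

With one round, the answer is no. If the popular candidate has support $p$, no finite one-round procedure guarantees her a winning probability above $p$ across all cost distributions and equilibria. Asking one random voter already achieves $p$.

With two rounds, the answer is yes, provided that arbitrarily small costs occur in the population. We construct a procedure under which the popular candidate wins with probability tending to one in every equilibrium, even if all low-cost voters oppose her.

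The condition on costs is necessary. If costs are bounded away from zero and both candidates have supporters, then every procedure, with any number of rounds, errs with constant probability on the given distribution or on its mirror image.

## 1 Introduction

Suppose that each of $N$ voters independently prefers $A$ to $B$ with probability $p>1/2$. Condorcet's Jury Theorem says that if they all vote, then $A$ wins a majority with probability tending to one.

Rational voters do not all vote. In a large election only those with very small costs turn out, and they need not resemble the population. Ghalme and Meir [GM24] study the jury theorem when the two sides have different cost distributions. With rational voters, the winner is the candidate with more zero-cost supporters. With voters who overestimate their pivotality, further equilibria appear, some of which favor the minority. A later version [MG25] characterizes when these equilibria satisfy a local jury theorem.

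To remove the bias, [GM24] proposes inviting a small sample and possibly holding a second round. That proposal relies on heuristic beliefs, and they observe that with rational voters it secures full participation only from a sample of one. This leaves three questions about rational voters.

1. Can any one-round procedure guarantee more than a sample of one?
2. Can additional rounds restore the jury theorem in every equilibrium?
3. For which cost distributions is this possible?

We answer all three, after reviewing the closest work.

**Costly voting under majority rule:** The equilibrium theory of turnout goes back to [Led84, PR85]. Krishna and Morgan [KM15] give conditions under which large voluntary elections make the utilitarian choice when costs are independent of preferences. When the two sides differ in their costs or stakes, a minority can prevail [Cam99, TY10].

**Procedures for costly voting:** Welfare-optimal procedures for a known distribution are studied in [GT19] for one round and in [BBM15] for sequential voting. The closest positive result is Assessment Voting [GMT21], a two-round procedure that elects the popular candidate with high probability. Its first round is compulsory or subsidized. We allow neither.

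**Implementation and forecasts:** Without voting costs, Xiong [Xio21] proves an impossibility result for implementing majority rule in all equilibria by simultaneous voting mechanisms. Kirneva and Núñez [KN23] overcome it in one round by using richer ballots. Our one-round impossibility, for costly voting and private types, holds for all finite ballots. Our positive result borrows three ideas:

- using low-probability dictatorships to create strict incentives [AM92, LW13];
- asking people to predict the responses of others [Pre04, ST21, CIL25];
- signal jamming, in which an agent gains by shifting a signal that an observer reads against a fixed equilibrium conjecture [Hol99].

**Contributions.** We consider finite procedures without transfers, and voters who know the distribution of types.

- **One round.** The best guarantee over all distributions with popular share $p$, and all their equilibria, is exactly $p$. A jury theorem remains impossible even when all costs lie below any given positive bound (Theorem 3).
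- **Two rounds.** One sequence of procedures satisfies the jury theorem in every equilibrium, on every distribution in which arbitrarily small costs occur. Each voter acts at most once, and the second round involves at most one voter. If a positive fraction of voters have zero cost, the error is $O(\log^3N/\sqrt N)$ (Theorem 6).
- **Any number of rounds.** If all costs are at least $c>0$, then on the distribution or its mirror image every equilibrium errs with probability at least $c^2(1-p)/3$ (Theorem 2).

To our knowledge, Theorem 6 is the first jury theorem for all equilibria that needs no payments or compulsion and allows arbitrary correlation between costs and preferences.

## 2 Model

There are two candidates, $A$ and $B$, and $N$ voters. Voter $i$ privately knows her type $\theta_i=(T_i,c_i)$, which consists of her preferred candidate and her voting cost. Types are independent draws from a distribution $\mathcal D$ on $\{A,B\}\times[0,1)$. The voters know $\mathcal D$, and the designer does not. Voter $i$ receives $1$ if $T_i$ wins, and pays $c_i$ if she votes. Voters with zero cost are *core supporters*.

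This is the rational case of the model in [GM24], except that we allow atoms anywhere in $[0,1)$ and exclude cost $1$. A voter with cost $1$ can never strictly gain by voting.

**Support functions.** Following [GM24], let
$$s_T(c)=\Pr[T_i=T,\ c_i\le c].$$
Thus $s_T(0)$ is the core support of $T$, and $s_T(1)$ is her total support.

### 2.1 Issues and Procedures

An *issue* is a pair $I=(s_A,s_B)$ with $s_A(1)\ne s_B(1)$. The candidate with more total support is *popular*, and her support is the *popular share*. The *mirror* of $I$ is $(s_B,s_A)$.

**Definition 1 (Low-cost voters).** An issue *has low-cost voters* if $s_A(c)+s_B(c)>0$ for every $c>0$.

The low-cost voters may all be on one side.

**Definition 2 (Procedure).** An $R$-round *procedure* for $N$ voters draws a random seed from a finite set, independently of the types. In each round it sends each voter a private message, determined by the seed and all earlier actions. The voters then act simultaneously. Each either abstains ($\bot$) or casts one of the finitely many ballots offered in her message. The winner is a function of the seed and all actions.

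Receiving a message is free. A voter who ever casts a ballot pays $c_i$. Our results also hold if she pays $c_i$ in each round in which she votes. The definition covers quorums, supermajorities, weights, lotteries, secret samples, and ballots that ask arbitrary multiple-choice questions.

An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed or asymmetric. One exists because types are independent and each voter has finitely many plans of action [MW85].

**Jury theorems.** Let $\mathbb{WP}(\Gamma,I)$ be the infimum, over the equilibria of procedure $\Gamma$ on issue $I$, of the probability that the popular candidate wins. A sequence of procedures $(\Gamma_N)$ *admits a jury theorem* on $I$ if $\mathbb{WP}(\Gamma_N,I)\to1$. This is stronger than the notion in [GM24], which concerns one sequence of equilibria.

**Example 1 (Random dictator).** Tell one random voter that $A$ wins if she votes and $B$ wins otherwise. Since her cost is below $1$, she votes exactly when she prefers $A$. On every issue, $\mathbb{WP}$ equals the popular share.

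## 3 A Non-Jury Theorem without Low-Cost Voters

We first show that, under any procedure, high-cost voters turn out only to the extent that the result is uncertain.

Fix a procedure, a distribution, an equilibrium, and a threshold $c>0$. Let $H_T$ be the set of types that prefer $T$ and have cost at least $c$. Assume that both sets have positive probability, and put $W=1/\mathcal D(H_A)+1/\mathcal D(H_B)$. Write
$$P=\Pr[A\text{ wins}],\qquad P_i^T=\Pr[A\text{ wins}\mid\theta_i\in H_T],\qquad \pi_i^T=\Pr[i\text{ votes}\mid\theta_i\in H_T].$$
The total influence and total turnout of these types are measured by
$$G=\sum_i(P_i^A-P_i^B),\qquad \Pi=\sum_i(\pi_i^A+\pi_i^B).$$

**Lemma 1.** For any number of rounds,
$$c\,\Pi\le G\le \frac{W\,P(1-P)}{c}.$$

The proof adapts the orthogonality argument behind known bounds on influence [AS00, OS07].

*Proof.* Let $P_i^\bot$ be the probability that $A$ wins when $i$ always abstains. This deviation is unprofitable, so
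$$P_i^A-P_i^\bot\ge c\pi_i^A,\qquad P_i^\bot-P_i^B\ge c\pi_i^B.$$
Summing gives $c\Pi\le G$.

Call the seed together with all actions the *transcript*. Given the types, the probability of a transcript is the probability of its seed times one factor for each voter. The factor of voter $i$ depends on no type other than $\theta_i$. Hence the types are independent conditional on the transcript.

Define
$$\psi_i=\frac{\mathbf 1[\theta_i\in H_A]}{\mathcal D(H_A)}-\frac{\mathbf 1[\theta_i\in H_B]}{\mathcal D(H_B)},\qquad e_i=\mathbb E[\psi_i\mid\text{transcript}].$$
Then $\mathbb Ee_i=0$. Conditional independence gives $\mathbb E[e_ie_j]=\mathbb E[\psi_i\psi_j]=0$ for $i\ne j$.

Unless $i$ votes, the transcript is the one that would arise if she always abstained. Its laws given $\theta_i\in H_A$ and given $\theta_i\in H_B$ are therefore within total variation distance $\pi_i^A+\pi_i^B$. Since $e_i$ takes values in an interval of length $W$,
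$$\mathbb Ee_i^2=\mathbb E[e_i\psi_i]=\mathbb E[e_i\mid\theta_i\in H_A]-\mathbb E[e_i\mid\theta_i\in H_B]\le W(\pi_i^A+\pi_i^B).$$

The transcript determines the winner, so $G=\operatorname{Cov}(\mathbf 1[A\text{ wins}],\sum_ie_i)$. By Cauchy–Schwarz,
$$G^2\le P(1-P)\,W\,\Pi\le P(1-P)\,W\,G/c.\qquad\blacksquare$$

**Theorem 2.** Let $I$ have popular share $p<1$ and all costs at least $c>0$. For every $N$ and every procedure, at least one of $I$ and its mirror has the following property: in every equilibrium, the popular candidate loses with probability at least $c^2(1-p)/3$.

*Proof.* Name the candidates so that $A$ wins with probability at most $1/2$ when everyone always abstains. Of the two issues, take the one where $A$ is popular. Here $W=1/(p(1-p))$. With $x=c^2(1-p)\le1/2$, Lemma 1 gives
$$P-\frac12\le\Pr[\text{someone votes}]\le p\,\Pi\le\frac{1-P}{x}.$$
Rearranging, $1-P\ge x/(2+2x)\ge x/3$. $\blacksquare$

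## 4 Characterizing the One-Round Guarantee

Call an issue *regular* if its support functions are continuous and piecewise linear, vanish at $0$, and have the same positive slope there. Regular issues have low-cost voters on both sides.

**Theorem 3.**

**(a)** Let $p\in(1/2,1)$ and $\delta>0$. For every $N$ and every one-round procedure $\Gamma$, some regular issue $I$ with popular share $p$ satisfies
$$\mathbb{WP}(\Gamma,I)\le p+\delta.$$
For every sequence $(\Gamma_N)$ of one-round procedures, some such issue satisfies $\liminf_N\mathbb{WP}(\Gamma_N,I)\le p+\delta$.

**(b)** For every $\bar c>0$, no sequence of one-round procedures admits a jury theorem on all regular issues whose costs are at most $\bar c$.

By Example 1, the bound in (a) is tight.

The idea is to describe equilibria as stationary points of a single function of the strategies, the stakes, and the support of $A$. Its derivative in the stakes is the winning probability of $A$. Its derivative in the support is the surplus of high-cost voters. Going around a rectangle of parameters bounds the first in terms of the second.

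### 4.1 Equilibria as stationary points

Fix a one-round procedure, $p\in(1/2,1)$ and $0<\eta\le(1-p)/2$. For $V\ge1$ and $r\in[1-p,p]$, let $I(V,r)$ consist of four classes of voters.

| Class $\kappa$ | Mass $\mu_\kappa(r)$ | Effort |
|---|---|---|
| $(A,\text{low})$ | $\eta$ | uniform on $[0,1-\eta)$ |
| $(B,\text{low})$ | $\eta$ | uniform on $[0,1-\eta)$ |
| $(A,\text{high})$ | $r-\eta$ | uniform on $[1-\eta,1)$ |
| $(B,\text{high})$ | $1-r-\eta$ | uniform on $[1-\eta,1)$ |

A voter's cost is her effort divided by $V$. Then $s_A(1)=r$, and $I(V,r)$ is a regular issue for $r\ne1/2$. We multiply payoffs by $V$, so that winning is worth $V$ and a voter who votes pays her effort. We use the notation of Section 3 with $c=(1-\eta)/V$, so $H_A$ and $H_B$ are the high classes.

A *profile* $\sigma$ specifies a distribution $\sigma_{i,m,\kappa}$ over actions for each voter $i$, each message $m$ that she receives with positive probability, and each class $\kappa$. Let $u_{i,m,\kappa}=\sum_{b\ne\bot}\sigma_{i,m,\kappa}(b)$. In the associated strategy, the cheapest fraction $u_{i,m,\kappa}$ of the class votes, choosing ballots in proportion to $\sigma_{i,m,\kappa}$.

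Let $q_\kappa$ be the quantile function of effort in class $\kappa$, which is affine. The expected effort paid by $i$, given her class, is
$$C_{i,\kappa}(\sigma)=\sum_m\Pr[i\text{ receives }m]\int_0^{u_{i,m,\kappa}}q_\kappa(u)\,du.$$
Let $P(\sigma,r)$ be the probability that $A$ wins, and define the polynomial
$$F(\sigma,V,r)=V\,P(\sigma,r)-\sum_i\sum_{\kappa\text{ of }A}\mu_\kappa(r)\,C_{i,\kappa}(\sigma)+\sum_i\sum_{\kappa\text{ of }B}\mu_\kappa(r)\,C_{i,\kappa}(\sigma).$$

Write $\sigma=(x,y)\in X\times Y$, where $x$ and $y$ collect the coordinates of the $A$-classes and the $B$-classes. Both $X$ and $Y$ are products of simplices. Call $\sigma$ *stationary* if
$$\langle\nabla_xF,x'-x\rangle\le0\le\langle\nabla_yF,y'-y\rangle\qquad\text{for all }x'\in X,\ y'\in Y.$$
Let $Z(V,r)$ be the set of stationary profiles.

Finally, let $U=\sum_i(U_i^A+U_i^B)$, where
$$U_i^A=V(P_i^A-P_i^\bot)-C_{i,(A,\text{high})},\qquad U_i^B=V(P_i^\bot-P_i^B)-C_{i,(B,\text{high})}.$$
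These are the expected gains of high-class voters relative to abstaining. In equilibrium, $0\le U\le VG$.

**Lemma 4.** Every stationary profile is an equilibrium. Moreover, $\partial_VF=P$ and $\partial_rF=U$.

The proof is a direct calculation, given in the Appendix.

### 4.2 An inequality along closed paths

If stationary profiles moved smoothly with the parameters, the envelope theorem would let us integrate the derivatives in Lemma 4. In general they do not, and $F$ need not be concave in $x$ or convex in $y$. The next lemma replaces the envelope theorem. It is inspired by minimax selections of critical values [Rab86, Vit92], but its proof needs only Brouwer's theorem.

**Lemma 5.** Let $\lambda(t)=(V(t),r(t))$, $t\in[0,1]$, be a closed piecewise linear path, and write $F_t(\sigma)=F(\sigma,\lambda(t))$. The sets $Z(\lambda(t))$ are nonempty and compact, and
$$\int_0^1\min_{\sigma\in Z(\lambda(t))}\partial_tF_t(\sigma)\,dt\le0.$$

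*Proof.* Put $D_t=(\nabla_xF_t,-\nabla_yF_t)$ and
$$\operatorname{gap}_t(\sigma)=\max_{v\in X\times Y}\langle D_t(\sigma),v-\sigma\rangle.$$
The gap is continuous and nonnegative, and it vanishes exactly on $Z(\lambda(t))$. Let $\operatorname{proj}$ denote Euclidean projection onto $X\times Y$. By Brouwer's theorem, the map $\sigma\mapsto\operatorname{proj}(\sigma+D_t(\sigma))$ has a fixed point, and such a point is stationary. This proves the first claim.

Fix $M>0$ and an integer $n\ge M$. Let $t_j=j/n$ and $\alpha=M/n$. We let the supporters of $A$ adjust forward along the path, and the supporters of $B$ adjust backward. That is, we seek profiles $\sigma_j=(x_j,y_j)$, indexed modulo $n$, such that
$$(x_{j+1},y_j)=\operatorname{proj}\big((x_j,y_{j+1})+\alpha D_{t_j}(x_j,y_{j+1})\big),\qquad j=0,\dots,n-1.$$
Each unknown appears exactly once on the left. The system is thus a fixed-point equation for a continuous map on $(X\times Y)^n$, and it has a solution.

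Write $v_j=(x_j,y_{j+1})$, $v_j'=(x_{j+1},y_j)$ and $D_j=D_{t_j}(v_j)$. Let
$$d_j=\|v_j'-v_j\|=\|\sigma_{j+1}-\sigma_j\|\le\alpha\|D_j\|.$$
The defining inequality of the projection is
$$\alpha\langle D_j,v-v_j'\rangle\le\langle v_j'-v_j,v-v_j'\rangle\qquad\text{for all }v\in X\times Y.$$
Taking $v=v_j$ gives $\langle D_j,v_j'-v_j\rangle\ge d_j^2/\alpha$. Maximizing over $v$ gives
$$\operatorname{gap}_{t_j}(v_j)\le\|D_j\|\,d_j+\operatorname{diam}(X\times Y)\,d_j/\alpha\le Cd_j/\alpha,$$
where $C>0$ is independent of $M$ and $n$. Therefore
$$\langle\nabla F_{t_j}(v_j),\sigma_{j+1}-\sigma_j\rangle=\langle D_j,v_j'-v_j\rangle\ge\frac{M}{nC^2}\operatorname{gap}_{t_j}(v_j)^2.$$

Define the piecewise continuous function
$$\varphi_M(t)=\min_{\sigma\in X\times Y}\Big[\partial_tF_t(\sigma)+\frac M{C^2}\operatorname{gap}_t(\sigma)^2\Big],$$
using right derivatives at corners. For fixed $M$, the points $\sigma_j,\sigma_{j+1},v_j$ are within $O(1/n)$ of each other. Taylor's formula gives
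$$F_{t_{j+1}}(\sigma_{j+1})-F_{t_j}(\sigma_j)\ge\varphi_M(t_j)/n-O(n^{-2}).$$
On the boundedly many intervals that contain a corner, the error is $O(1/n)$ instead.

The left sides sum to zero. Letting $n\to\infty$ gives $\int_0^1\varphi_M\le0$. As $M\to\infty$, compactness shows that $\varphi_M(t)$ increases to $\min_{Z(\lambda(t))}\partial_tF_t$. Monotone convergence completes the proof. $\blacksquare$

### 4.3 Bounding the win probability

*Proof of Theorem 3.* Over the set $Z(V,r)$, let $w(V,r)$ be the least winning probability of the popular candidate, and let $\overline U(V,r)$ be the greatest value of $U$. Both are measurable, since $Z$ has a closed graph. By Lemma 4, $\mathbb{WP}(\Gamma,I(V,r))\le w(V,r)$.

For $1\le V_1<V_2$, apply Lemma 5 to the rectangle
$$(V_1,1-p)\to(V_1,p)\to(V_2,p)\to(V_2,1-p)\to(V_1,1-p).$$
The first side contributes a nonnegative amount, because $U\ge0$. The other three sides give
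$$\int_{V_1}^{V_2}\big(w(V,p)+w(V,1-p)-1\big)\,dV\le\int_{1-p}^{p}\overline U(V_2,r)\,dr.\tag{1}$$

**Part (a).** Let $0<h\le(1-p)/4$, and take $\eta=h^2$, $V_1=1$ and $V_2=1+h$. We bound $U$ in an arbitrary equilibrium at $V=1+h$.

Given her message $m$, let $\Delta_i^T(m)$ be the most by which voter $i$ can raise the winning probability of $T$ relative to abstaining. Note that $\Delta_i^A(m)+\Delta_i^B(m)\le1$. Call her *decisive* if $V\Delta_i^T(m)>1$ for some $T$. This can hold for at most one $T$. Let $J$ be the number of decisive voters, which depends only on the seed.

A high-class supporter of $T$ with effort $e$ gains
$$\big(V\Delta_i^T(m)-e\big)_+\le h\,\mathbf 1[V\Delta_i^T(m)>1]+\eta\,\mathbf 1[V\Delta_i^T(m)>e].$$
She votes whenever the last indicator is one. Hence
$$U\le h\,\mathbb EJ+\eta\,\Pi.\tag{2}$$
Here $W\le4/(1-p)$ and $c\ge1/2$, so Lemma 1 gives $\Pi\le4/(1-p)$.

Suppose that $V\Delta_i^T(m)>1$. If $i$ supports $T$, she votes, and $T$ wins with probability at least $\Delta_i^T(m)>1-h$. If she opposes $T$, then abstaining would hold its winning probability to at most $1-\Delta_i^T(m)<h$, and her best response does at least as well. Thus the expected number of decisive voters whose candidate loses is at most $h\,\mathbb EJ$.

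On the other hand, given the seed, the decisive voters form at least $(J-1)/2$ disjoint pairs. Each pair disagrees with probability $2r(1-r)\ge1-p$, and a pair that disagrees contains a loser. Therefore
$$(1-p)(\mathbb EJ-1)/2\le h\,\mathbb EJ.$$
So $\mathbb EJ\le1+O(h)$, and (2) gives $U\le h+O(h^2)$. The constants depend only on $p$.

Substituting in (1),
$$\frac1h\int_1^{1+h}\frac{w(V,p)+w(V,1-p)}2\,dV\le p+O(h).$$
Choose $h$ so that the right side is at most $p+\delta$. Some issue in this average has $w\le p+\delta$. The family of issues depends on neither $N$ nor the procedure, so Fatou's lemma gives the claim for sequences.

**Part (b).** Take $p=3/4$, $\eta=1/8$, $V_1=\max\{1,1/\bar c\}$ and $V_2=V_1+1$. All costs in the rectangle are at most $\bar c$. For $r\ne1/2$, every stationary profile satisfies $P(1-P)\le1-w$. Since $U\le VG$, Lemma 1 gives
$$\overline U(V_2,r)\le C'\big(1-w(V_2,r)\big),$$
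where $C'$ depends only on $\bar c$.

Suppose that a sequence of procedures admits a jury theorem on all these issues. Then $w\to1$ pointwise for $r\ne1/2$. By bounded convergence, the left side of (1) tends to $1$ and the right side tends to $0$, a contradiction. $\blacksquare$

The theorem does not rely on asymmetric play. If the procedure treats voters symmetrically, we can restrict $X$ and $Y$ to symmetric profiles. The gradient at such a profile is symmetric, so stationary points of the restriction are still equilibria.

## 5 A Jury Theorem for Two Rounds

In one round, a voter's action cannot change the cost that another voter pays. This is why a single function $F$ describes everyone's incentives. A second round removes that restriction.

**Theorem 6.** There is a sequence $(\Gamma_N^*)$ of two-round procedures that admits a jury theorem on every issue with low-cost voters. Each voter acts at most once, and at most one voter acts in the second round. On each fixed issue with $s_A(0)+s_B(0)>0$,
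$$\mathbb{WP}(\Gamma_N^*,I)\ge1-O\big(\log^3N/\sqrt N\big).$$

Low-cost voters are unrepresentative, but they know which candidate is popular. We ask them, and usually elect the candidate named by one of $n$ answers chosen at random. Lying then helps a voter by at most $1/n$.

To outweigh this gain, we occasionally hand the decision to a *juror*. She sees a count of first-round ballots that may have been inflated, and her vote is binding only if the inflation was applied. An unexpectedly high count persuades her to turn out. We arrange that a first-round ballot shifts her turnout in its author's favor, by an amount proportional to the total support of the candidate it names as popular.

### 5.1 The procedure

Let $g=\lceil\ln^2N\rceil$, and let $K$ be the largest integer with $2g4^K\le N$. For small $N$, where $K<9$, use any procedure. Otherwise there are *levels* $k=9,\dots,K$, with parameters
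$$n_k=4^k,\qquad L_k=k2^k,\qquad \varepsilon_k=k^22^{-k}<1/4.$$
Several levels are used because the designer does not know how rare low-cost voters are.

Publicly assign disjoint roles. There is a *panel* of $g$ voters. Each level $k$ has one *witness*, one *juror*, and $n_k$ *districts* of $g$ voters each. This uses at most $2g4^K\le N$ voters.

**First round.** Panel members and witnesses may vote for $A$ or $B$. A district voter may cast a pair $(t,f)\in\{A,B\}^2$, read as "I support $t$, and I forecast that $f$ is popular." Anyone may abstain, and the actions are not published.

The *ballot of a district* is drawn uniformly from those cast in it. If none is cast, it is *blank*.

**Counting.** With probability $1/N$, a random panel member's vote decides, with a fair coin if she abstained. Otherwise, a candidate who received more than $g/2$ panel votes wins. If there is no such candidate, go to level $K$.

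At level $k$, do one of the following.

- With probability $3\varepsilon_k$, the witness's vote decides, with a fair coin if she abstained.
- With probability $\varepsilon_k$, hold the second round with the juror of this level.
- With the remaining probability, choose a random district of this level. If its ballot is $(t,f)$, then $f$ wins. If it is blank, go to level $k-1$.

At level $8$, a fair coin decides.

**Second round at level $k$.**

1. Draw candidates $t$ and $z$ independently and uniformly. Let $f$ be the witness's vote if she voted, and let $f=z$ otherwise.
2. For each district $j$, independently draw a bit $X_j$. Its mean is $3/4$ if the district's ballot is $(t,f)$, and $1/4$ otherwise. If $z\ne t$, flip all the bits. Let $S=\sum_jX_j$.
3. Toss a secret fair coin. On tails, set $\widehat S=S$. On heads, obtain $\widehat S$ by adding to $S$ a uniform integer from $\{0,\dots,L_k-1\}$.
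4. Show the juror $(t,f,z,\widehat S)$ and invite her to vote for $z$. Candidate $z$ wins if she votes and the coin is heads. Otherwise the other candidate wins.

### 5.2 Inducing truthful forecasts

Fix an issue. The procedure treats the candidates symmetrically, so assume that $A$ is popular. Denote the masses of non-core voters by
$$a_T=s_T(1)-s_T(0),\qquad a=a_A+a_B.$$

Fix an equilibrium, and let $\rho_k$ be the probability of reaching level $k$. This event is independent of the first-round actions at level $k$. In this subsection, $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly over $N$, equilibria and districts.

**Lemma 7.** Condition on holding the second round at level $k$ with a triple $(t,f,z)$, and assume that this event has positive probability. Changing one district's ballot from blank to $(t,f)$ raises the winning probability of $t$ by
$$\frac{a_z+o(1)}{4L_k}.$$

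Raising $S$ by one moves the range of inflated counts up by one. This removes an ordinary count, at which essentially only core supporters of $z$ vote. It adds an extraordinary count, at which almost all supporters of $z$ vote. The difference in turnout is about $a_z$. The estimates are in the Appendix.

**Lemma 8.** Suppose that $a>0$, and put $\gamma_k=ak/(32n_k)$. There is a $k_0\ge9$, depending only on the issue, such that the following hold at every level $k\ge k_0$ with $\rho_k>0$.

1. Almost surely, every district voter $i$ who votes casts $(T_i,A)$.
2. The probability $\beta_j$ that district $j$ is blank satisfies
$$\beta_j\le\Pr[c_i\ge\gamma_k\rho_k\beta_j]^g.$$

*Proof.* Consider the witness first, conditional on reaching level $k$. Relative to abstaining, a sincere vote gains $3\varepsilon_k/2$ through the branch where she decides, and an insincere vote loses that amount. Her effect through the second round is at most $\varepsilon_k$ in absolute value.

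So she never votes insincerely, she votes if her cost is zero, and she abstains if her cost exceeds $5\varepsilon_k/2$. She therefore votes for $f$ with probability $s_f(0)+o(1)$ and abstains with probability $a+o(1)$. Given a second round at this level, the triple $(t,f,z)$ has probability
$$\tfrac14\big(s_f(0)+a\,\mathbf 1[f=z]+o(1)\big).$$

Now change the ballot of district $j$ from blank to $(t,f)$, again conditional on reaching level $k$. In the second round, this matters only for the triples $(t,f,A)$ and $(t,f,B)$. By Lemma 7, the resulting increase in the winning probability of $t$ is
$$\frac{\varepsilon_k}{16L_k}\Big(\sum_z\big(s_f(0)+a\,\mathbf 1[f=z]\big)a_z+o(1)\Big).$$
The sum equals $a\,s_f(0)+a\,a_f=a\,s_f(1)$. Also, $\varepsilon_k/L_k=k/n_k$.

The only other effect of the change arises when district $j$ is chosen in the counting, and it has absolute value at most $1/n_k$. The total increase is therefore
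$$\frac{k}{16n_k}\big(a\,s_f(1)+o(1)\big).\tag{3}$$

Consider a voter in district $j$ who supports $T$. Let $v(b)$ be the winning probability of $T$, given that level $k$ is reached and the district's ballot is $b$. In units of $k/(16n_k)$, equation (3) says that $v(b)-v(\text{blank})$ equals

- $a\,s_f(1)+o(1)$ if $b=(T,f)$;
- $-a\,s_f(1)+o(1)$ if $b=(t,f)$ with $t\ne T$.

Recall that $s_A(1)>1/2>s_B(1)$. For large $k$, the unique maximizer of $v$ is thus $(T,A)$, and $v(T,A)-v(\text{blank})\ge\gamma_k$.

Suppose that $M$ other members of her district vote. If $M=0$, casting $b$ gains $v(b)-v(\text{blank})$. If they cast $b_1,\dots,b_M$ with $M\ge1$, it gains
$$\frac1{M+1}\Big(v(b)-\frac1M\sum_{\ell=1}^Mv(b_\ell)\Big).$$
In both cases the gain is strictly increasing in $v(b)$, which proves the first claim.

For $b=(T,A)$ the gain is always nonnegative, and it is at least $\gamma_k$ when $M=0$. Since $\Pr[M=0]\ge\beta_j$, her unconditional gain is at least $\gamma_k\rho_k\beta_j$. She votes whenever her cost is below this number. The $g$ costs in the district are independent, which proves the second claim. $\blacksquare$

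### 5.3 The win probability

*Proof of Theorem 6.* A panel vote for a candidate strictly raises her winning probability in the branch where a random member decides. In the other branch, it can only turn a continuation into her victory. Hence panel members never vote insincerely, and core supporters on the panel always vote. By Hoeffding's inequality, the panel elects $B$ with probability at most $1/N+e^{-\Omega(g)}=O(1/N)$.

If $a=0$, every panel member votes sincerely. The panel then elects $A$ with probability $1-O(1/N)$, and we are done.

Suppose that $a>0$, and let $k_0\le k\le K$. By Lemma 8, a district chosen at level $k$ or above never elects $B$. Consequently,
$$\Pr[B\text{ wins}]\le O(1/N)+4\sum_{\ell=k}^K\varepsilon_\ell+\rho_{k-1}.\tag{4}$$
Level $k-1$ is reached only through a blank district of level $k$, so $\rho_{k-1}\le\max_j\rho_k\beta_j$.

Fix $k\ge k_0$ and $\delta>0$. If $\rho_k\beta_j\ge\delta$, then Lemma 8 gives
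$$\delta\le\beta_j\le\Pr[c_i\ge\gamma_k\delta]^g.$$
The issue has low-cost voters, so $\Pr[c_i\ge\gamma_k\delta]<1$. Since $g\to\infty$, the displayed inequality fails for large $N$. Thus $\rho_{k-1}\to0$ uniformly over equilibria, and (4) yields
$$\limsup_{N\to\infty}\big(1-\mathbb{WP}(\Gamma_N^*,I)\big)\le4\sum_{\ell\ge k}\varepsilon_\ell.$$
Letting $k\to\infty$ proves the jury theorem.

Finally, suppose that there are core supporters, so $a<1$. Apply (4) with $k=K$. Whenever $\rho_K\beta_j>0$, Lemma 8 gives $\beta_j\le\Pr[c_i>0]^g=a^g$. The error is therefore at most $O(1/N)+4\varepsilon_K+a^g$. Since $N/(8g)<4^K\le N$, this is $O(\log^3N/\sqrt N)$. $\blacksquare$

Theorems 2 and 6 together give a characterization.

**Corollary 9.** Let $I$ be an issue in which both candidates have positive support. Some sequence of procedures admits a jury theorem on both $I$ and its mirror if and only if $I$ has low-cost voters. In that case, the two-round sequence $(\Gamma_N^*)$ does so.

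## 6 An Example

The running example of [GM24] has $s_A(c)=0.1+c/2$ and $s_B(c)=0.4$. Candidate $A$ has 60% support, but $B$ has four times as many core supporters. With rational voters, majority rule elects $B$ with probability tending to one.

Here $a=1/2$. Consider a core supporter of $B$ whose ballot represents her district at a high level $k$ of $\Gamma_N^*$. By (3), casting $(B,B)$ raises the winning probability of $B$ by about $0.2\,k/(16n_k)$. Casting $(B,A)$ raises it by about $0.3\,k/(16n_k)$. She therefore serves her candidate best by reporting that $A$ is popular. In every equilibrium, $A$ wins with probability $1-O(\log^3N/\sqrt N)$.

## 7 Conclusion

When rational voters may abstain and costs depend on preferences, no one-round procedure has a better worst-case guarantee than a random dictator. A second round with one voter restores the jury theorem whenever low-cost voters exist. If they do not exist and the population is divided, no number of rounds restores it on both an issue and its mirror.

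Theorem 3 concerns the worst equilibrium, and it does not rule out good equilibria alongside bad ones. Theorem 6 is asymptotic, and its constants are too large for practical use. It also requires that voters know the distribution and that the designer can commit to secret randomization. It remains open how far these two assumptions can be weakened, what the best convergence rate is, and whether two rounds suffice for more than two candidates.

## A Missing Proofs

**Proof of Lemma 4.** Let $m_i(\omega)$ be the message sent to $i$ under seed $\omega$. Then
$$P(\sigma,r)=\sum_\omega\Pr[\omega]\sum_{b_1,\dots,b_N}\mathbf 1[A\text{ wins at }(\omega,b_1,\dots,b_N)]\prod_i\sum_\kappa\mu_\kappa(r)\,\sigma_{i,m_i(\omega),\kappa}(b_i).$$

Fix $i$, $m$ and a class $\kappa$ that prefers $T$, and write $u=u_{i,m,\kappa}$. Let $Q(b)$ be the probability that $T$ wins when $i$ receives $m$ and plays $b$. If $T=A$, then
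$$\frac{\partial F}{\partial\sigma_{i,m,\kappa}(b)}=\mu_\kappa(r)\Pr[i\text{ receives }m]\,\big(VQ(b)-q_\kappa(u)\mathbf 1[b\ne\bot]\big).$$
If $T=B$, the same formula holds for $-F$, up to a term independent of $b$.

Stationarity therefore says that every action used by $\sigma_{i,m,\kappa}$ is optimal for a voter with effort $q_\kappa(u)$. If $u>0$, the ballots used are then optimal for all smaller efforts. If $u<1$, abstention is optimal for all larger efforts. Hence the associated strategies form an equilibrium.

The identity $\partial_VF=P$ is immediate. Only the high classes have masses that depend on $r$, with derivatives $1$ and $-1$. The product rule gives $\partial_rP=\sum_i(P_i^A-P_i^B)$, and so
$$\partial_rF=\sum_i\Big(V(P_i^A-P_i^B)-C_{i,(A,\text{high})}-C_{i,(B,\text{high})}\Big)=U.\qquad\blacksquare$$

**Proof of Lemma 7.** Write $n=n_k$ and $L=L_k$. The conditioning event is independent of the district ballots at level $k$. Given this event, the bits $X_j$ are independent, with means in $[1/4,3/4]$. Every count $v\in\{0,\dots,n+L-1\}$ is therefore shown with positive probability.

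Let $b(v)$ be the juror's posterior probability of heads on seeing $v$. Then
$$\frac{b(v)}{1-b(v)}=\frac{\Pr[v-L<S\le v]}{L\,\Pr[S=v]}\in(0,\infty].\tag{5}$$
Since $b(v)>0$, an opponent of $z$ abstains. A supporter of $z$ votes if her cost is below $b(v)$, and abstains if it is above. The probability $\tau(v)$ that the juror votes thus satisfies
$$\Pr[T_i=z,\ c_i<b(v)]\le\tau(v)\le s_z(b(v)).\tag{6}$$

Given $S=v$, candidate $z$ wins with probability $\frac1{2L}\sum_{\ell=0}^{L-1}\tau(v+\ell)$. Fix a district $j$ and let $S'=S-X_j$. Changing its ballot from blank to $(t,f)$ raises the mean of $X_j$ by $1/2$ if $z=t$, and lowers it by $1/2$ otherwise. In both cases, the winning probability of $t$ rises by
$$\frac1{4L}\,\mathbb E\big[\tau(S'+L)-\tau(S')\big].\tag{7}$$

Put $d=k^{1/3}2^k$ and $\xi=k^{-2/3}2^{-k}$. Call $v$ *typical* if $|v-\mathbb ES'|\le d$ and $\Pr[S'=v]\ge\xi$. By Chebyshev's inequality,
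$$\Pr[S'\text{ is not typical}]\le\frac n{4d^2}+(2d+1)\xi=o(1).$$

Let $v$ be typical. Both $\Pr[S=v]$ and $\Pr[S=v+1]$ are at least $\xi/4$. By (5),
$$0<b(v)\le\frac4{L\xi}=4k^{-1/3}.$$
By (6) and the right-continuity of $s_z$, we get $\tau(v)=s_z(0)+o(1)$.

Hoeffding's inequality gives
$$\Pr[S=v+L]\le\exp\big(-2(L-d-1)^2/n\big)=e^{-(2-o(1))k^2}.$$
At the count $v+L$, the numerator of (5) is at least $\Pr[S=v+1]\ge\xi/4$. Hence
$$1-b(v+L)\le\frac{4L}{\xi}\,e^{-(2-o(1))k^2}=o(1).$$
All costs are below $1$, so (6) gives $\tau(v+L)=s_z(1)+o(1)$.

These estimates are uniform over typical $v$. The expectation in (7) is therefore $a_z+o(1)$. $\blacksquare$
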